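\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tR}{\widetilde{\mathcal{R}}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{Limits of an accessibility condition for discrete-time linear systems on Lie groups}
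\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cavalheiro, Santana and Viscovini proved that a linear system $g_{k+1}=F(u_k)\psi(g_k)$ on a connected Lie group $G$, with convex control range $U$ and $F$ of class $C^1$, is accessible exactly when no proper $\psi$-invariant subgroup contains $F(U)$. We construct systems that satisfy this condition but have reachable sets of measure zero. In them $U\subset\R$ is compact and is the closure of its interior, and $F$ is of class $C^r$ for any prescribed finite $r$. They exist whenever $\psi$ has an eigenvalue on $\fg/[\fg,\fg]$ outside an explicit set of algebraic units. We also show that, for compact $U$ and continuous $F$, the condition does imply accessibility in three cases: $U$ is the closure of its interior and $F$ is $C^\infty$; $U$ has at most countably many components; or $G$ is nilpotent and all those eigenvalues are roots of unity other than $1$.
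\end{abstract}

\section{Introduction}

There are two natural ways to say that a control system moves in every direction. It is \emph{transitive} if any two states can be joined when motion forward and backward in time is allowed. It is \emph{accessible} if the reachable and controllable sets of every state have nonempty interior. Transitivity concerns a group and accessibility a semigroup, so the first is usually easier to check. For analytic systems in continuous time they are equivalent, by the positive form of Chow's lemma. In discrete time the equivalence fails for general nonlinear systems. Jakubczyk and Sontag \cite{JS} and Albertini and Sontag \cite{AS} proved it for analytic systems under additional hypotheses.

We study this question for the discrete-time linear systems
\begin{equation}\label{sys}
g_{k+1}=F(u_k)\psi(g_k),\qquad u_k\in U,
\end{equation}
where $\psi$ is an automorphism of a connected Lie group $G$, the set $U\subset\R^m$ is compact and contains $0$, and $F:U\to G$ is continuous with $F(0)=e$. Linear systems of this form were introduced by Colonius, Cossich and Santana \cite{CCS}, and their controllability is studied in \cite{ACCS}. System (\ref{sys}) is transitive exactly when the smallest $\psi$-invariant subgroup $H$ containing $F(U)$ is $G$.

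Cavalheiro, Santana and Viscovini \cite[Section 3.1]{CSV} consider a convex neighborhood $U$ of $0$ and a map $F$ that is $C^1$ in its interior. They prove that the system is accessible if and only if a subalgebra $\mathfrak h$, built from the derivatives of $F$, is the whole Lie algebra $\fg$. They also describe $\mathfrak h$ through the image of $F$, which identifies it with the Lie algebra of $H$. Their theorem can therefore be written as
\begin{equation}\label{crit}
\text{system (\ref{sys}) is accessible}\iff H=G.
\end{equation}
Neither side of (\ref{crit}) mentions convexity or derivatives. We ask how far these two hypotheses can be weakened.

Our first result is a counterexample (Theorem \ref{thmA}). Suppose that $\psi$ has an eigenvalue on $\fg/[\fg,\fg]$ that is not \emph{exceptional} in the sense of Definition \ref{defexc}. Any positive number, and any number that is not an algebraic unit, will do. Then for each finite $r$ there is a system with one input, with $U=\overline{\inte U}$ and with $F$ of class $C^r$, such that $H=G$ and all reachable sets have measure zero.

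Our second result shows that the features of this example are needed (Theorem \ref{thmB}). If $U=\overline{\inte U}$, no such example has $F$ of class $C^\infty$. No example exists when $U$ is connected, or has countably many components, even if $F$ is only continuous. On nilpotent groups, none exists when all the eigenvalues on $\fg/[\fg,\fg]$ are roots of unity other than $1$.

The closest earlier example is due to Haight \cite{Haight}, who found $B\subset\R$ with $B-B=\R$ and all sums $B+\dots+B$ of measure zero. Ruzsa \cite{Ruzsa} simplified the construction, and Nathanson \cite{Nath} extended it to integer linear forms modulo $q$. Haight's set corresponds to $G=\R$ and $\psi=\mathrm{id}$, with no smooth parametrization. From these works we take the idea of describing the set by a function and making each linear form degenerate locally. We implement it by a category argument, as K\"orner \cite{Korner} did for Besicovitch sets. A new obstruction is also needed, because for many drifts every set with a large difference set gives an accessible system (Example \ref{exline}).

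On the positive side, Banakh, Jab{\l}o\'nska and Jab{\l}o\'nski \cite{BJJ} proved that the $n$-fold sum of a continuum affinely spanning $\R^n$ has nonempty interior. Corollary \ref{corconn} extends this, without a bound on the number of factors, to all connected Lie groups and all automorphisms. It also shows that a continuum through $e$ generates a Lie subgroup. For paths this follows from Yamabe's theorem \cite{Yamabe}, which is known to fail for merely connected subgroups \cite{Thomas}. The use of the dimension of products of connected sets in groups goes back to Gleason and Palais \cite{GP}; see also \cite{BZ}.

Section \ref{prelim} fixes the notation and lists the standard facts that we use. Section \ref{limits} states the two theorems, constructs the counterexample, proves the three positive cases, and ends with examples.

\section{Preliminaries}\label{prelim}

The assumptions listed after (\ref{sys}) are always in force. Put $S=F(U)$ and $\bpsi=d\psi_e$. The sets reachable from $e$ in $k$ steps are compact, increase with $k$, and satisfy
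\begin{equation}\label{prod}
\cR_k=S\,\psi(S)\cdots\psi^{k-1}(S),\qquad \cR_{k+l}=\cR_k\,\psi^k(\cR_l).
\end{equation}
The reachable and controllable sets of $g\in G$ are
\[
\cR(g)=\bigcup_k\cR_k\psi^k(g),\qquad \mathcal C(g)=\bigcup_k\psi^{-k}(\cR_k^{-1}g).
\]

\begin{definition}
The system is \emph{accessible} if all the sets $\cR(g)$ and $\mathcal C(g)$ have nonempty interior. It is \emph{transitive} if the abstract subgroup $H$ generated by the sets $\psi^i(S)$, $i\in\Z$, equals $G$.
\end{definition}

The subgroup $H$ is the orbit of $e$ under the group generated by the maps $g\mapsto F(u)\psi(g)$. By Baire's theorem, the system is accessible if and only if some $\cR_k$ has nonempty interior. Since $\cR_k\subset H$ and $G$ is connected, accessible systems are transitive.

As in \cite{CSV}, we write $\hat df_x$ for the derivative of a map $f$ with values in $G$, carried to $\fg$ by right translation. It satisfies
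\begin{equation}\label{rules}
\hat d(f_1f_2)=\hat df_1+\Ad(f_1)\hat df_2,\qquad \hat d(\psi\circ f)=\bpsi\,\hat df.
\end{equation}

Let $p:\tG\to G$ be the universal covering and let $\Gamma=\ker p$. The lift of $\psi$, again denoted by $\psi$, preserves $\Gamma$. Choose a relatively compact open neighborhood $B$ of $e$ in $\tG$ with $p(B)\supset S$, and put $\widetilde S=p^{-1}(S)\cap\overline B$. Then $p(\widetilde S)=S$, and near each point of $U$ the map $F$ has a continuous lift with values in $\widetilde S$. Define $\tR_k$ and $\widetilde H$ from $\widetilde S$ as above. They project onto $\cR_k$ and $H$. If $H=G$, then countably many translates of the $\sigma$-compact group $\widetilde H$ cover $\tG$, so $\widetilde H=\tG$ by Baire's theorem.

A connected normal Lie subgroup of a simply connected Lie group is closed, and both it and the quotient are simply connected. Discrete central subgroups of connected Lie groups are finitely generated. Hence the center of a simply connected Lie group is the product of a vector group and a finitely generated discrete group. See \cite{Hoch} for these facts.

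A \emph{continuum} is a nonempty compact connected metric space. It is \emph{nondegenerate} if it has more than one point. We write $\dim$ for covering dimension. For $O$ open in a compact metric space $X$, we write $H^d_c(O)=\check H^d(X,X\setminus O;\Z)$. We use the following facts \cite{Dran,Eng}.
\begin{itemize}
\item[(D1)] A nonempty compact metric space is zero-dimensional if and only if it contains no nondegenerate continuum. In a metric space, a countable union of zero-dimensional compact sets contains no connected set with more than one point.
\item[(D2)] A nondegenerate continuum contains arbitrarily small nondegenerate continua. A compact component of a locally compact metric space is the intersection of a decreasing sequence of compact open sets.
\item[(D3)] (Alexandroff) If $X$ is a finite-dimensional compact metric space, then $\dim X$ is the largest $d$ such that $H^d_c(O)\ne0$ for some open $O\subset X$.
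\item[(D4)] Maps of compact pairs that depend continuously on a parameter in a continuum induce the same homomorphism in \v Cech cohomology. Indeed, each class comes from a polyhedral pair, and close maps into such a pair are homotopic.
\end{itemize}

\section{Limits of the Condition for Accessibility}\label{limits}

For $\lambda\in\C\setminus\{0\}$ and a finite set $I\subset\N_0$, write $\lambda_I=\sum_{i\in I}\lambda^i$.

\begin{definition}\label{defexc}
A number $\lambda\ne0$ is \emph{exceptional} if $\lambda_I=0$ for some nonempty $I$ and, in addition, some Galois conjugate of $\lambda$ has modulus $1$.
\end{definition}

Exceptional numbers are algebraic units and are never positive. All roots of unity other than $1$ are exceptional. Every other exceptional number has degree at least $4$. Indeed, its minimal polynomial is reciprocal of even degree, and a quadratic integer on the unit circle is a root of unity.

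\subsection{Main results}

\begin{theorem}\label{thmA}
Suppose that the map induced by $\bpsi$ on $\fg/[\fg,\fg]$ has an eigenvalue that is not exceptional, and let $r\in\N$. Then there are a compact neighborhood $U\subset\R$ of $0$ with $U=\overline{\inte U}$, and a $C^r$ map $F:\R\to G$ with $F(0)=e$, such that system (\ref{sys}) is transitive and all the sets $\cR(g)$ and $\mathcal C(g)$ have Haar measure zero.
\end{theorem}

\begin{theorem}\label{thmB}
Let $U$ be compact and $F$ continuous. A transitive system (\ref{sys}) is accessible in each of the following cases.
\begin{itemize}
\item[1-] $U=\overline{\inte U}$ and $F$ extends to a $C^\infty$ map on an open set containing $U$.
\item[2-] $U$ has at most countably many connected components.
\item[3-] $G$ is nilpotent and every eigenvalue of $\bpsi$ on $\fg/[\fg,\fg]$ is a root of unity other than $1$.
\end{itemize}
\end{theorem}

The proofs are arranged according to the type of control range.

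\medskip
\noindent{\bf $U$ - uncountably many components.} We begin with Theorem \ref{thmA}. Each instant of time can be used only once in (\ref{prod}). The first lemma turns this into an obstruction. Its gap argument resembles the one used for lacunary polynomials in \cite{Lenstra}.

\begin{lemma}\label{arith}
Suppose that $\lambda\neq0$ is not exceptional. Then there are $n\ge2$ and $c\in\{\pm1\}^n$ such that $(\lambda_{I_1},\dots,\lambda_{I_n})$ is never a nonzero multiple of $c$ when $I_1,\dots,I_n\subset\N_0$ are finite and pairwise disjoint.
\end{lemma}

\begin{proof}
If $\lambda_I\ne0$ for every nonempty $I$, take $c=(1,-1)$ and use $\lambda_{I_1}+\lambda_{I_2}=\lambda_{I_1\cup I_2}$.

Otherwise $\lambda$ is an algebraic integer with no conjugate on the unit circle. Choose $\rho<1$ with $\min(|\mu|,|\mu|^{-1})\le\rho$ for all conjugates $\mu$ of $\lambda$, and choose $L\in\N$ with $\rho^{L+1}<1-\rho$. We take $n=2L+3$ and $c=(1,\dots,1)$. Suppose that $\lambda_{I_j}=z$ for all $j$. We must show that $z=0$.

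For $t\in\N_0$ put $h_j(t)=\sum_{i\in I_j,\,i<t}\lambda^i$. Call $j$ \emph{idle at $t$} if $I_j\cap[t-L,t+L]=\emptyset$. Suppose that $j$ and $j'$ are idle at $t$, and put $a_i=1_{I_j}(i)-1_{I_{j'}}(i)$. Since $\sum_ia_i\lambda^i=0$,
\[
w:=\lambda^{-t}\bigl(h_j(t)-h_{j'}(t)\bigr)=\sum_{i<t-L}a_i\lambda^{i-t}=-\sum_{i>t+L}a_i\lambda^{i-t}.
\]
The last expression shows that $w$ is an algebraic integer. Every conjugate of $w$ has modulus at most $\rho^{L+1}/(1-\rho)<1$: use the first sum if $|\mu|>1$ and the second if $|\mu|<1$. Thus the norm of $w$ vanishes, and $w=0$. So all indices idle at $t$ share one value of $h_j(t)$, which we call $h(t)$.

The interval $[t-L,t+L+1]$ contains $2L+2<n$ integers. Hence some $j$ is idle at both $t$ and $t+1$. As $t\notin I_j$, we get $h(t)=h(t+1)$. But $h(0)=0$, and $h(t)=z$ for large $t$.
\end{proof}

Put $\K=\R$ if $\lambda$ is real and $\K=\C$ otherwise. For a compact set $\Omega\subset[0,1]$, let $\mathcal B_0$ be the algebra of functions in $C^r([0,1],\K)$ that take finitely many values on $\Omega$. Let $\mathcal B$ be its closure in the $C^r$ norm. Then $\mathcal B$ is an algebra, and its elements are constant on each component of $\Omega$.

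\begin{lemma}\label{cantor}
There are a compact set $\Omega\subset[0,1]$ with $\Omega=\overline{\inte\Omega}$ and a real function $\tau\in\mathcal B$ such that a finite sum $\tau(\Omega)+\dots+\tau(\Omega)$ contains $[0,1]$.
\end{lemma}

\begin{proof}
Let $\sigma_0(x)=(x+1)/7$, $\sigma_1(x)=(x+5)/7$ and $J=[3/7,4/7]$. For a finite binary word $w$, possibly empty, let $\sigma_w$ be the corresponding composition. Let $\Omega$ be the closure of $\bigcup_w\sigma_w(J)$. Then $\Omega=J\cup\sigma_0(\Omega)\cup\sigma_1(\Omega)$, and by induction $\Omega\cap\sigma_w([0,1])=\sigma_w(\Omega)$.

Take a smooth function $\theta$ supported in $(4/7,1)$ and equal to $1$ on $[5/7,6/7]$. Put $\theta_i=\sum_{|w|=i}\theta\circ\sigma_w^{-1}$. The summands have disjoint supports. So $\|\theta_i\|_{C^r}=O(7^{ir})$, and $\theta_i$ takes only the values $0$ and $1$ on $\Omega$. With $\beta=7^r+1$, the series $\tau=\sum_{i\ge0}\beta^{-i}\theta_i$ converges in $\mathcal B$.

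For any binary sequence $(\varepsilon_i)$, the point $\bigcap_i\sigma_{\varepsilon_0}\cdots\sigma_{\varepsilon_i}([0,1])$ lies in $\Omega$, and there $\tau=\sum_i\varepsilon_i\beta^{-i}$. By expansion in base $\beta$, every element of $[0,1]$ is a sum of $\beta-1$ such numbers.
\end{proof}

\begin{proposition}\label{generic}
Let $\lambda,n,c$ be as in Lemma \ref{arith}, and let $\Omega,\tau$ be as in Lemma \ref{cantor}. There are $\phi_1,\dots,\phi_n\in\mathcal B$ with $\sum_jc_j\phi_j=\tau$ such that, for $E=\{0\}\cup\bigcup_j\phi_j(\Omega)$, every set $E+\lambda E+\dots+\lambda^{k-1}E$ has Lebesgue measure zero in $\K$.
\end{proposition}

\begin{proof}
Let $\pi(x)=\sum_jc_jx_j$ on $\K^n$. The set $\mathcal X=\{\phi\in\mathcal B^n:\pi\circ\phi=\tau\}$ is a nonempty complete metric space. Let $\mathcal L$ be the countable set of forms $\ell(x)=\sum_j\lambda_{I_j}x_j$, where the $I_j$ are finite and pairwise disjoint. By Lemma \ref{arith}, each $\ell\in\mathcal L$ admits a vector $v_\ell$ with $\ell(v_\ell)=0$ and $\pi(v_\ell)=1$.

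Fix $\ell_1,\dots,\ell_s\in\mathcal L$ and pairwise disjoint sets $\Omega_1,\dots,\Omega_s$ that are open and closed in $\Omega$. Consider the compact set
\begin{equation}\label{sumset}
\ell_1(\phi(\Omega_1))+\dots+\ell_s(\phi(\Omega_s)).
\end{equation}
We claim that, for each $\varepsilon>0$, it has measure less than $\varepsilon$ for an open dense set of $\phi\in\mathcal X$. Openness follows from the outer regularity of Lebesgue measure.

For density, choose a smooth map $v:[0,1]\to\pi^{-1}(1)$ that equals $v_{\ell_a}$ on $\Omega_a$ for each $a$, and is constant on the rest of $\Omega$. Then $\tau v\in\mathcal X$. Given $\phi\in\mathcal X$, the map $\phi-\tau v$ belongs to $\mathcal B^n$ and has values in $\ker\pi$. Approximating its coordinates in a basis of $\ker\pi$, we find $\eta\in\mathcal B_0^n$ arbitrarily close to it, also with values in $\ker\pi$. Then $\tau v+\eta\in\mathcal X$ is close to $\phi$. On $\Omega_a$ we have $\ell_a(\tau v+\eta)=\ell_a(\eta)$. So the set (\ref{sumset}) is finite for $\tau v+\eta$, which proves the claim.

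The space $\Omega$ has only countably many open and closed subsets. By Baire's theorem, some $\phi\in\mathcal X$ makes all the countably many sets (\ref{sumset}) null.

A nonzero element of $E+\dots+\lambda^{k-1}E$ has the form $\sum_{i\in I}\lambda^i\phi_{j_i}(x_i)$ with $x_i\in\Omega$. Since $\phi$ is constant on components, we may assume that points $x_i$ in the same component are equal. Let $y_1,\dots,y_s$ be the distinct points among the $x_i$. Grouping terms, the element becomes $\sum_a\ell_a(\phi(y_a))$. Here $\ell_a\in\mathcal L$, because each exponent $i$ occurs only once. The $y_a$ lie in distinct components, hence in pairwise disjoint open and closed subsets of $\Omega$. Thus the element belongs to one of the null sets (\ref{sumset}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
Let $\lambda$ be an eigenvalue that is not exceptional. There is a nonzero real linear map $\chi:\fg\to\K$ that vanishes on $[\fg,\fg]$ and satisfies $\chi\circ\bpsi=\lambda\chi$. Its image is invariant under multiplication by $\lambda$, so $\chi$ is onto. Let $\chi^+$ be a real linear right inverse, and let $Y_1,\dots,Y_d$ be a basis of $\ker\chi$. With the notation of Proposition \ref{generic}, put
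\[
U=[-1,1]\cup\bigcup_{j=1}^n(2j+\Omega).
\]
Choose a $C^r$ map $X:\R\to\fg$ with $X(0)=0$ such that
\begin{itemize}
\item $X([-1,1])$ lies in $\ker\chi$ and contains the segments $[0,1]Y_1,\dots,[0,1]Y_d$;
\item $X(2j+x)=\chi^+(\phi_j(x))$ for $x\in[0,1]$ and $1\le j\le n$.
\end{itemize}
Set $F=\exp\circ X$. The system defined by the same formula on $\tG$ projects onto the one on $G$, and $p$ maps null sets to null sets. So we may assume that $G$ is simply connected.

Then $\chi$ integrates to a surjective homomorphism $\alpha:G\to\K$ with $\alpha\circ\psi=\lambda\alpha$ and $\alpha(S)=E$. Hence $\alpha(\cR_k)=E+\dots+\lambda^{k-1}E$ is null. Since $\alpha$ is a submersion, $\cR_k$ is null, and so are all the sets $\cR(g)$ and $\mathcal C(g)$.

The kernel of $\alpha$ is connected, because $\K$ is simply connected. It is therefore generated by the arcs $\exp([0,1]Y_a)$, and it lies in $H$. The group $\alpha(H)$ contains $\tau(\Omega)$, since $\tau=\sum_jc_j\phi_j$. By Lemma \ref{cantor} it contains $\R$, and hence $\R+\lambda\R=\K$. Thus $H=G$.
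\end{proof}

\begin{remark}
The control range $X(U)\subset\fg$, with the analytic map $\exp$ in place of $F$, gives the same reachable sets. So the hypothesis $U=\overline{\inte U}$ cannot be removed from item 1 of Theorem \ref{thmB}.

The derivative form of the condition in \cite{CSV} also fails in class $C^r$, in the opposite direction. Take $G=\R$, $\psi=\mathrm{id}$, $U=\Omega-\frac12$ and $F(u)=\tau(u+\frac12)$. Then $F(0)=0$ and $F'=0$ on $U$, but the system is accessible by Lemma \ref{cantor}.
\end{remark}

\medskip
\noindent{\bf $U$ - closure of its interior.} In this part and the next, we assume that $H$ is dense in $G$, as it is for transitive systems. Let $\mathcal F$ be the family of $C^1$ maps from open convex subsets of Euclidean spaces to $\tG$ whose image lies in some $\tR_k$. Let $\fn\subset\fg$ be the span of the images of all $\hat df_x$ with $f\in\mathcal F$. This definition requires no regularity of $F$ or $U$. The next lemma adapts the maximal rank argument of \cite{CSV}.

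\begin{lemma}\label{ideal}
The subspace $\fn$ is a $\bpsi$-invariant ideal. If $N\subset\tG$ is the corresponding connected subgroup, then $V_0g_0\subset\tR_{k_0}$ for some $k_0$, some $g_0\in\tG$ and some compact neighborhood $V_0$ of $e$ in $N$. In particular, the system is accessible if $\fn=\fg$.
\end{lemma}

\begin{proof}
If $f\in\mathcal F$ and $s\in\widetilde S$, then $s\,\psi(f)\in\mathcal F$. So $\Ad(s)\bpsi\,\fn=\fn$ for all $s\in\widetilde S$, including $s=e$. Hence $\fn$ is invariant under $\bpsi$ and $\Ad(H)$. By density it is invariant under $\Ad(G)$.

Choose $f\in\mathcal F$ and $x_0$ such that the image $W$ of $\hat df_{x_0}$ has maximal dimension. Say $f$ has values in $\tR_{k_0}$, and put $g_0=f(x_0)$. For $f_1\in\mathcal F$, the map $(x,y)\mapsto f(x)\psi^{k_0}(f_1(y))$ belongs to $\mathcal F$. By (\ref{rules}) and maximality, $W$ contains the image of $\Ad(g_0)\bpsi^{k_0}\hat d(f_1)_y$ for every $y$. Therefore $W\supset\Ad(g_0)\bpsi^{k_0}\fn=\fn$. The map $fg_0^{-1}$ is everywhere tangent to the cosets of $N$ and sends $x_0$ to $e$. So it maps into $N$, and as a map into $N$ it is a submersion at $x_0$.
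\end{proof}

The smooth case is now short. It is close to the rank criteria of \cite{JS}.

\begin{proof}[Proof of Theorem \ref{thmB}, item 1]
Local lifts of $F$ on $\inte U$ belong to $\mathcal F$. So the image of $\hat dF_u$ lies in $\fn$ for $u\in\inte U$, and by continuity for all $u\in U$. The group $H$ is the union of the images of $U^s$ under the countably many maps
\[
(u_1,\dots,u_s)\mapsto\psi^{i_1}(F(u_1))^{\pm1}\cdots\psi^{i_s}(F(u_s))^{\pm1}.
\]
These maps are $C^\infty$ near $U^s$. By (\ref{rules}) and Lemma \ref{ideal}, their derivatives $\hat d$ at points of $U^s$ have image in $\fn$. If $\fn\ne\fg$, then $H$ is null by Sard's theorem, contrary to transitivity.
\end{proof}

\medskip
\noindent{\bf $U$ - countably many components.} Now $F$ is only continuous, and $S$ may contain no arc at all. The following lemma produces smooth arcs from dimension alone.

\begin{lemma}\label{arc}
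Let $Q$ be a connected Lie group, $Z\subset Q$ a nonempty compact set and $K\subset Q$ a nondegenerate continuum. If $\dim KZ\le\dim Z$, then $Z$ contains an arc $\{\exp(tY)z:0\le t\le\varepsilon\}$ with $Y\ne0$ and $\varepsilon>0$.
\end{lemma}

\begin{proof}
Put $d=\dim Z$ and $X=KZ$. By (D3) there is an open set $O\subset Q$ with $H^d_c(Z\cap O)\ne0$. Call an open set $V\subset O$ \emph{negligible} if the extension map
\[
j_V:H^d_c(Z\cap V)\to H^d_c(Z\cap O)
\]
vanishes. Open subsets of negligible sets are negligible. So are finite unions, by the Mayer--Vietoris sequence and the vanishing of $H^{d+1}_c$. So are arbitrary unions, since $H^d_c$ commutes with directed unions of open sets. Hence there is a largest negligible set $O\setminus M$. The set $M$ is nonempty, closed in $O$ and contained in $Z$, and $V$ is negligible if and only if $V\cap M=\emptyset$.

Give $Q$ a right-invariant Riemannian metric. Fix $z\in M$ and $\varepsilon>0$ such that $O$ contains the ball of radius $3\varepsilon$ about $z$. Let $K'\subset K$ be a continuum so small that $\operatorname{dist}(b^{-1}a,e)<\varepsilon$ for all $a,b\in K'$. We claim that
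\begin{equation}\label{inv}
b^{-1}ax\in M\quad\text{whenever } a,b\in K',\ x\in M,\ \operatorname{dist}(x,z)\le\varepsilon.
\end{equation}
Every small enough open neighborhood $V$ of $ax$ satisfies $g^{-1}V\subset O$ for all $g\in K'$. Left translation by $g\in K'$ is then a map of pairs $L_g:(Z,Z\setminus O)\to(X,X\setminus V)$. In degree $d$ it induces the composition
\[
H^d_c(X\cap V)\longrightarrow H^d_c(gZ\cap V)\cong H^d_c(Z\cap g^{-1}V)\xrightarrow{\ j_{g^{-1}V}\ }H^d_c(Z\cap O).
\]
The first arrow is onto, because $\dim X\le d$ gives $H^{d+1}_c((X\cap V)\setminus gZ)=0$. Thus $L_g^*\ne0$ if and only if $g^{-1}V$ meets $M$. This holds for $g=a$, so by (D4) it holds for $g=b$. Shrinking $V$ gives (\ref{inv}).

By (D2) we can take $K'$ nondegenerate and arbitrarily small. Writing $b^{-1}a=\exp Y_i$, we obtain nonzero vectors $Y_i\to0$ such that $\exp(Y_i)x\in M$ for all $x\in M$ within distance $\varepsilon$ of $z$. By induction, $\exp(jY_i)z\in M$ for all integers $0\le j\le\varepsilon/|Y_i|$. Since $Z$ is closed, any limit point $Y$ of $Y_i/|Y_i|$ has the required property.
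\end{proof}

Let $q:\tG\to Q=\tG/N$ be the quotient map and put $E_k=q(\tR_k)$. The group $Q$ is simply connected, and $\psi$ acts on it.

\begin{proposition}\label{zerodim}
Every $E_k$ is zero-dimensional.
\end{proposition}

\begin{proof}
Otherwise some $E_k$ contains a nondegenerate continuum $K$. Choose $l$ with $\dim E_l$ maximal, and put $Z=\psi^k(E_l)$ and $j=k+l$. Both $Z$ and $KZ$ lie in $E_j$, so $\dim KZ\le\dim Z$. By Lemma \ref{arc}, there is a curve $c(t)=\exp(tY)g$ in $\tG$ with $Y\notin\fn$ and $q(c(t))\in E_j$ for $0\le t\le\varepsilon$.

For $\nu$ in a countable dense subset of $N$, consider the closed set of those $t\in[0,\varepsilon]$ with $c(t)\nu\in\tR_j\psi^j(V_0)$. These sets cover $[0,\varepsilon]$, because $c(t)N$ meets $\tR_j$ and $\psi^j(V_0)$ is a neighborhood of $e$ in $N$. So one of them contains an open interval. On that interval,
\[
c(t)\,\nu\,\psi^j(g_0)\in\tR_j\psi^j(\tR_{k_0})=\tR_{j+k_0}.
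\]
This curve belongs to $\mathcal F$, so $Y\in\fn$, a contradiction.
\end{proof}

A path in $S$ lifts to $\tG$, so Proposition \ref{zerodim} and (D1) confine it to a coset of $p(N)$. A general continuum need not lift, and we need one more lemma. It concerns sets related to the $\alpha\beta$-sets of \cite{Katz,FX}. The periodic extension in its proof is taken from \cite{BJJ}. Call $A\subset\R^b$ \emph{$\rho$-connected} if any two of its points are joined by a finite chain in $A$ with steps of length at most $\rho$.

\begin{lemma}\label{lattice}
Let $T\in\mathrm{GL}(b,\Z)$, and let $\iota:\R^b\to\R^a$ be linear and injective on $\Z^b$. Let $A\subset\Z^b$ be infinite and $\rho$-connected, with $0\in A$. Suppose that $\iota(T^iA)$ is bounded for each $i\ge0$. Then the closure of $\iota(\Sigma)$ contains a nondegenerate segment, where $\Sigma=A+TA+\dots+T^{b^2-1}A$.
\end{lemma}

\begin{proof}
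Consider the linear forms on $\R^b$ that are bounded on $T^iA$ for all $0\le i<b$. By the Cayley--Hamilton theorem they are bounded on each $T^iA$, $i\geq 0$. Let $V$ be their common kernel, $d=\dim V$, and $P$ the orthogonal projection onto $V$. Each $T^iA$ lies within bounded distance of $V$. In particular $d\ge1$.

Let $A'$ run through an increasing sequence of finite $\rho$-connected sets containing $0$, with union $A$. The constants below do not depend on $A'$. For $0\le l<d$ put
\[
A_l=\bigcup_{lb\le i<(l+1)b}T^iA',\qquad B_l=\text{convex hull of }\pm P(A_l).
\]
Any $b$ consecutive powers of $T$ span the same space of matrices. Hence $C^{-1}B_0\subset B_l\subset CB_0$ for a constant $C$. As $A'$ grows, $B_0$ increases to a symmetric convex set on which no nonzero linear form of $V$ is bounded. That set is all of $V$. So we may assume that $B_0$ is the unit ball of a norm $\|\cdot\|$ on $V$, which depends on $A'$.

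Since $B_l\supset C^{-1}B_0$, we can choose $v_l\in A_l$ successively so that $Pv_l$ has $\|\cdot\|$-distance at least $1/C$ from the span of the earlier $Pv_{l'}$. Also $\|Pv_l\|\le C$. Thus the $Pv_l$ form a basis of $V$ in which the coordinates of any $x$ have modulus at most $C_1\|x\|$.

Let $\gamma_l:[0,1]\to\R^b$ be a polygonal path from $0$ to $v_l$, with vertices in $A_l$ and edges of length at most $\rho\max_{i<b^2}|T^i|$. Extend it to $\R$ by $\gamma_l(t+1)=\gamma_l(t)+v_l$. The map
\[
\Phi:\R^d\to V,\qquad \Phi(t)=\sum_lP\gamma_l(t_l),
\]
differs from the isomorphism $t\mapsto\sum_lt_lPv_l$ by at most $2dC$ in $\|\cdot\|$. By Brouwer's theorem $\Phi$ is onto. Moreover $\Phi(t)\in B_0$ implies $|t_l|\le C_1(1+2dC)$ for all $l$.

Let $\Lambda$ be the set of points of $\Z^b$ within Euclidean distance $1$ of $V$. If $z\in\Lambda$ and $Pz\in B_0$, write $Pz=\Phi(t)$. Then $z-\sum_l\gamma_l(t_l)$ is orthogonal to $V$. Its length is bounded by a constant, because the $t_l$ are bounded and the $A_l$ stay within bounded distance of $V$. Each $\gamma_l(t_l)$ is within one edge of $\lfloor t_l\rfloor v_l+A_l$, and $\sum_lA_l\subset\Sigma$. Therefore
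\[
z\in\Sigma+\sum_ln_lv_l+w,\qquad n_l\in\Z,\quad w\in\Z^b,\quad |n_l|,|w|\le C_2 .
\]
Pass to a subsequence of the sets $A'$ along which the bounded vectors $\iota(v_l)$ converge. In the limit, $\iota(\Lambda)$ is covered by finitely many translates of the compact set $\overline{\iota(\Sigma)}$. By Baire's theorem, it now suffices to find a segment in $\overline{\iota(\Lambda)}$.

By Dirichlet's theorem, each $v\in V$ has arbitrarily large multiples within distance $1$ of $\Z^b$, hence of $\Lambda$. As $\iota(\Lambda)$ is bounded, we get $\iota(V)=0$. The identity component $V'$ of $\overline{V+\Z^b}$ is a nonzero subspace spanned by integer vectors, so $\iota(V')\ne0$. Every $w\in V'$ with $|w|<1$ is a limit of points $z_j-x_j$ with $z_j\in\Lambda$ and $x_j\in V$. Hence $\iota(w)=\lim\iota(z_j)\in\overline{\iota(\Lambda)}$, which gives the segment.
\end{proof}

\begin{proposition}\label{coset}
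Every continuum $K\subset S$ lies in one coset of $p(N)$.
\end{proposition}

\begin{proof}
Put $G'=\tG/(\Gamma\cap N)$. The map $p$ induces a covering $p':G'\to G$ with kernel $\Gamma'=\Gamma/(\Gamma\cap N)$. The map $q$ induces a homomorphism $q':G'\to Q$ that is injective on $\Gamma'$. Let $S'$ be the image of $\widetilde S$ in $G'$. Choose a component $C$ of the closed set $p'^{-1}(K)$ that meets $S'$. Since $C\subset\Gamma'S'$, the connected set $q'(C)$ lies in countably many translates of $E_1$. By Proposition \ref{zerodim} and (D1), it is a single point $g$. Hence $p'(C)$ lies in one coset of $p(N)$.

Suppose that $C$ is compact. By (D2), it is a decreasing intersection of compact open subsets of $p'^{-1}(K)$. Each of these projects onto a nonempty open and closed subset of $K$, that is, onto $K$. By compactness $p'(C)=K$, and we are done.

It remains to rule out the case where $C$ is not compact. Put
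\[
A=\{\gamma\in\Gamma':\gamma C\cap S'\ne\emptyset\}.
\]
This set contains $e$, and the compact sets $\gamma^{-1}S'$, $\gamma\in A$, form a locally finite cover of $C$. So $A$ is infinite. Since $C$ is connected, any two elements of $A$ are joined by a chain in $A$ whose successive quotients lie in the finite set $\Gamma'\cap S'S'^{-1}$.

Use $q'$ to identify $\Gamma'$ with a $\psi$-invariant subgroup of the center $Z(Q)$. Then $Ag\subset E_1$. As $A$ is central,
\[
A\,\psi(A)\cdots\psi^{k-1}(A)\subset E_k\bigl(g\,\psi(g)\cdots\psi^{k-1}(g)\bigr)^{-1}.
\]
So the product on the left has compact zero-dimensional closure for every $k$.

By the structure of $Z(Q)$, there is a locally injective continuous homomorphism $\kappa:Z(Q)\to\R^a$ whose kernel is the finite torsion subgroup. By (D1), it maps zero-dimensional compact sets to zero-dimensional sets. Identify $\Gamma'$ modulo torsion with $\Z^b$. Then $\psi$ induces some $T\in\mathrm{GL}(b,\Z)$, and $\kappa$ induces a linear map $\iota:\R^b\to\R^a$ that is injective on $\Z^b$. The image of $A$ in $\Z^b$ satisfies the hypotheses of Lemma \ref{lattice}, yet $\overline{\iota(\Sigma)}$ is zero-dimensional. This is a contradiction.
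\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}, item 2]
By Proposition \ref{coset}, the set $S$ lies in countably many cosets of the normal $\psi$-invariant subgroup $p(N)$. The same is then true of $H=G$. Hence $\fn=\fg$, and Lemma \ref{ideal} applies.
\end{proof}

For connected control ranges we can drop the assumption that $H$ is dense.

\begin{corollary}\label{corconn}
Let $U$ be compact and connected, and let $F$ be continuous. Then $H$ is a connected Lie subgroup of $G$, and some $\cR_k$ has nonempty interior in the Lie group $H$. In particular, the system is accessible if and only if no proper connected $\psi$-invariant Lie subgroup contains $F(U)$.
\end{corollary}

\begin{proof}
The group $H$ is connected, so we may replace $G$ by $\overline H$. Proposition \ref{coset} gives $S\subset p(N)$, and hence $H\subset p(N)$. Lemma \ref{ideal} gives $p(V_0)p(g_0)\subset\cR_{k_0}\subset H$. Since $p(V_0)$ generates $p(N)$, we get $H=p(N)$, and the assertions follow.
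\end{proof}

\medskip
\noindent{\bf $U$ - arbitrary compact set.} For roots of unity other than $1$, the obstruction of Lemma \ref{arith} disappears.

\begin{lemma}\label{digits}
Let $T$ be a real matrix whose eigenvalues are roots of unity other than $1$. For every $B\in\Z[T,T^{-1}]$ and every $L\in\N$, there is a finite set $I$ of integers, all at least $L$, with $B=\sum_{i\in I}T^i$.
\end{lemma}

\begin{proof}
Choose $n\ge2$ and $d\geq 1$ with $\Phi(T)^d=0$, where $\Phi=1+x+\dots+x^{n-1}$. We work in $\mathcal A=\Z[x]/(\Phi^d)$, where $x$ is invertible. Let $\mathcal P$ be the set of elements that, for every $L$, are sums of distinct powers $x^i$ with $i\ge L$. It is closed under addition and under multiplication by $x$. Since $-1=\Phi^d-1$ has nonnegative coefficients, $\mathcal P$ is an ideal. We must show that $1\in\mathcal P$.

The polynomial $\Pi_j=\prod_{0\le i<j}\Phi(x^{(n+1)^i})$ has coefficients $0$ and $1$. It vanishes to order exactly $j$ at each root of $\Phi$. We show by downward induction that $\Pi_j\in\mathcal P$, starting from $\Pi_d=0$ and ending with $\Pi_0=1$.

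Suppose that $\Pi_{j+1}\in\mathcal P$. The polynomial $\Pi_{j+1}/\Phi^{j+1}$ is prime to $\Phi$, so $M\Phi^{j+1}\in\mathcal P$ for some integer $M\ge1$. Let $k$ be any positive multiple of $M\,d!$. Expanding $x^{nk}=(1+(x-1)\Phi)^k$ gives $1-x^{nk}\in M\Phi\mathcal A$. Now write
\[
\Pi_j=x^{nk}\Pi_j+(1-x^{nk})\Pi_j .
\]
The first term is a sum of distinct powers with exponents at least $nk$. The second lies in $\mathcal P$, so it can be written with still larger exponents. Since $k$ can be arbitrarily large, $\Pi_j\in\mathcal P$.
\end{proof}

\begin{lemma}\label{center}
Let $G$ be nilpotent and simply connected, let $W=[X,Y]\ne0$ be central in $\fg$, and put $G_1=G/\exp(\R W)$. If the compact sets $A_1,A_2,A_3\subset G$ have projections of positive measure in $G_1$, then $A_1A_2A_3$ has positive measure.
\end{lemma}

\begin{proof}
We use the standard bound for twisted convolution \cite[Chapter 1]{Folland}. For compactly supported $\varphi_1,\varphi_2,\varphi_3\in L^2(\R^2)$ and $\xi\ne0$,
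\begin{equation}\label{twist}
\Bigl|\iint\varphi_1(v)\varphi_2(w)\overline{\varphi_3(v+w)}\,e^{i\xi v_2w_1}\,dv\,dw\Bigr|\le\Bigl(\frac{2\pi}{|\xi|}\Bigr)^{1/2}\prod_j\|\varphi_j\|_2 .
\end{equation}
Indeed, sending $\varphi$ to the kernel $(s,s')\mapsto\int\varphi(s-s',t)e^{i\xi ts'}dt$ multiplies $L^2$ norms by $(2\pi/|\xi|)^{1/2}$ and turns twisted convolution into composition of kernels.

Let $\mathcal H_\xi$ be the space of measurable functions on $G$ with $f(x\exp tW)=e^{i\xi t}f(x)$ and $|f|\in L^2(G_1)$. Fix a compact set $D\subset G_1$. For $f,g\in\mathcal H_\xi$ supported over $D$, put $(f*g)(z)=\int_{G_1}f(x)g(x^{-1}z)\,dx$. We claim that
\begin{equation}\label{decay}
\|f*g\|\le C_D|\xi|^{-1/2}\|f\|\,\|g\| .
\end{equation}
Let $a(v)=\exp(v_1X)\exp(v_2Y)$, so that $a(v)a(w)=a(v+w)\exp(-v_2w_1W)$. For $h\in\mathcal H_\xi$ we have $\langle f*g,h\rangle=\iint f(x)g(y)\overline{h(xy)}\,dx\,dy$. Replace $x$ by $xa(v)$ and $y$ by $a(w)y$, and average over $v,w\in[0,1]^2$. Since $G_1$ is unimodular,
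\[
\langle f*g,h\rangle=\iint\!\!\iint f(xa(v))\,g(a(w)y)\,\overline{h(xa(v+w)y)}\,e^{i\xi v_2w_1}\,dv\,dw\,dx\,dy .
\]
Here $x$ and $y$ may be restricted to a compact set depending only on $D$, and $v+w\in[0,2]^2$. Applying (\ref{twist}) in $(v,w)$ and then the Cauchy--Schwarz inequality in $(x,y)$ gives (\ref{decay}).

Lift the Haar measure on the projection of $A_j$ to a measure $\mu_j$ on $A_j$, using a Borel section. The convolution of $\mu_j$ with the measure $e^{i\xi t}dt$ on $\exp(\R W)$ has a density $f_j^\xi\in\mathcal H_\xi$, whose modulus is the indicator of that projection. For $\mu=\mu_1*\mu_2*\mu_3$, the corresponding density is $f_1^\xi*f_2^\xi*f_3^\xi$. This is the Fourier transform of $\mu$ in the central variable. Its norm is bounded in $\xi$, and it is $O(|\xi|^{-1})$ by two applications of (\ref{decay}). By Plancherel's theorem, $\mu$ has an $L^2$ density. Since $\mu$ is nonzero and is carried by $A_1A_2A_3$, the lemma follows.
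\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}, item 3]
Replacing $(G,S)$ by $(\tG,\widetilde S)$, we may assume that $G$ is simply connected. Let $T$ be the map induced by $\psi$ on the vector space $G/[G,G]$. By transitivity, every element of this space is a finite sum $\sum_aB_as_a$, with $B_a\in\Z[T,T^{-1}]$ and $s_a$ in the projection of $S$. By Lemma \ref{digits}, the $B_a$ can be written as sums of distinct powers of $T$ with pairwise disjoint sets of exponents. So $\bigcup_k\cR_k$ projects onto $G/[G,G]$. Hence the projection of some $\cR_k$ has positive measure.

Put $s=3^{\dim[\fg,\fg]}$. A product of $s$ compact sets whose projections to $G/[G,G]$ have positive measure has positive measure in $G$. This follows by induction on $\dim[\fg,\fg]$ from Lemma \ref{center}, applied to a nonzero bracket in the last nonzero term of the lower central series. By (\ref{prod}), $\cR_{sk}$ has positive measure. By the Steinhaus--Weil theorem, a product of two compact sets of positive measure has nonempty interior. So $\inte\cR_{2sk}\ne\emptyset$.
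\end{proof}

Combining this case with Theorem \ref{thmA} gives an exact condition on the drift.

\begin{corollary}\label{cornil}
Let $G$ be nilpotent. Assume that every exceptional eigenvalue of $\bpsi$ on $\fg/[\fg,\fg]$ is a root of unity, as happens when each eigenvalue is transcendental or of degree at most $3$. Then (\ref{crit}) holds for all compact $U$ and all continuous $F$ if and only if all eigenvalues of $\bpsi$ on $\fg/[\fg,\fg]$ are roots of unity other than $1$.
\end{corollary}

\subsection{Examples}

\begin{example}\label{exline}
Let $G=\R$ and $\psi(x)=\lambda x$, where $\lambda$ is the real root of $x^3+x+1$. Since $\lambda+\lambda^3=-1$, we have $\cR_4\supset S-S$. So every set $S$ whose difference set contains an interval gives an accessible system, and sets of Haight's type cannot serve as counterexamples. But $\lambda$ has degree $3$, so it is not exceptional and Theorem \ref{thmA} applies. In the resulting system $c=(1,\dots,1)$. Thus an ordinary sumset $S+\dots+S$ contains an interval, while all the sets $S+\lambda S+\dots+\lambda^{k-1}S$ are null.
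\end{example}

\begin{example}
Every automorphism of the two-dimensional affine group acts as the identity on $\fg/[\fg,\fg]$. So on this group the counterexample exists for every drift and every finite $r$.
\end{example}

\begin{example}
On the Heisenberg group, $\psi$ induces a $2\times2$ matrix $T$ on $\fg/[\fg,\fg]$. Suppose that $T$ has rational entries. By Corollary \ref{cornil}, condition (\ref{crit}) holds for all compact $U$ and all continuous $F$ exactly when
\[
\det T=1\quad\text{and}\quad\operatorname{tr}T\in\{-2,-1,0,1\}.
\]
The drift of the Heisenberg example in \cite{CSV} is unipotent, so it admits a counterexample.

In contrast, let $X,Y$ generate $\fg$, and take $U=[-1,1]$ and $F(u)=\exp(uX+w(u)Y)$, where $w$ is continuous and nowhere differentiable with $w(0)=0$. The projection of $F(U)$ to $\R^2$ lies in no line, so no proper connected Lie subgroup contains $F(U)$. By Corollary \ref{corconn}, the system is accessible for every drift.
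\end{example}

\section{Conclusion}

The subgroup form of the accessibility condition in \cite{CSV} needs neither convexity nor differentiability when the control range is compact and connected and $F$ is continuous. For general compact ranges with $U=\overline{\inte U}$, it holds in class $C^\infty$. It fails in every class $C^r$ with $r$ finite, as soon as the drift has an eigenvalue on $\fg/[\fg,\fg]$ that is not exceptional.

For arbitrary compact ranges, we have not settled all the cases in which every eigenvalue on $\fg/[\fg,\fg]$ is exceptional. On nilpotent groups, what remains is the case where some of these eigenvalues are not roots of unity. On other groups the question is open, including on semisimple groups such as $\mathrm{SL}(2,\R)$, where $\fg/[\fg,\fg]$ is zero.

\end{document}
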